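# Exact Circular Ordering by Generalized Laplacians on Noiseless Curves: A Five-Point Criterion and Sharp Bandwidth Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral seriation orders points on a closed curve by the angles of two Laplacian eigenvectors. Wu, Wang and Lv proposed three generalized Laplacians for this task and analyzed one of them under uniform sampling and a vanishing bandwidth. We determine when these Laplacians return the exact circular order of every noiseless sample.

For a positive definite affinity matrix with positive entries, the order is recovered under every positive diagonal normalization if and only if all cyclically oriented $3\times3$ minors whose rows and columns share an index are nonnegative. For Gaussian affinities, this five-point criterion settles the question for the shifted and extra-normalized Laplacians, whatever the degree exponent $\alpha$. When it fails, some smooth positive sampling density keeps the ordering error bounded away from zero.

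On a smooth convex plane curve of nonvanishing curvature, the criterion holds exactly at and above a critical bandwidth, which is about $0.823$ for the unit circle. It fails at all small bandwidths on every simple closed curve in $\mathbb R^p$. In Hilbert space there is one exception up to similarity and reparametrization, the images of a rotating half disc. Finally, the graph-difference Laplacian with $\alpha\ge0$, $\alpha\ne1/2$, misorders some sample on every $C^1$ simple closed curve at every bandwidth.

*Keywords:* spectral seriation; circular ordering; generalized graph Laplacians; total positivity; bandwidth threshold.

## 1 Introduction

Data generated by a periodic process often arrive without their time stamps. A stack of photographs of a rotating object is a typical case. The photographs lie on a closed curve in image space, and one would like to put them back in circular order. Spectral seriation builds an affinity matrix $S$, maps each observation to the plane through two eigenvectors of a graph Laplacian, and sorts the resulting angles.

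Wu, Wang and Lv [17] study how the degree matrix $D$ should enter this procedure. From $D^{-\alpha}SD^{-\alpha}$ they form a shifted Laplacian $L_d(\alpha)$, a graph-difference Laplacian $L_g(\alpha)$, and an extra-normalized Laplacian $L_{ng}(\alpha)$. For $L_{ng}$ they prove a conditional phase error bound when the phases are uniform and the bandwidth $h$ tends to zero. They leave non-uniform sampling open.

Their experiments suggest that the ordering is more stable than this theory explains. On their image data, three normalizations give three different phase errors, yet all three give ordering error zero. Under Beta sampling, the ordering error of $L_{ng}$ stays relatively low over a wide range of $\alpha$. The strongest conceivable extension of their theory for ordering would remove the sampling assumption entirely. We therefore ask: *for which curves, bandwidths and Laplacians does spectral seriation order every noiseless sample correctly?*

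### 1.1 Our contributions

First, we characterize the positive definite matrices with positive entries for which every diagonal normalization $VSV$ gives the correct circular order (Theorem 1). The condition involves at most five observations at a time. For $L_d(\alpha)$ and $L_{ng}(\alpha)$ it yields a dichotomy that does not depend on $\alpha$ (Theorem 2). Either every noiseless sample is ordered exactly, or the ordering is inconsistent under some smooth positive density.

Second, we find out how small the bandwidth can be. For smooth convex plane curves of nonvanishing curvature there is a sharp threshold, which we give explicitly for the circle (Theorem 3). Among all continuous simple closed curves in Hilbert space, only the rotating half disc, up to similarity and reparametrization, allows arbitrarily small bandwidths (Theorem 4). Thus no curve in $\mathbb R^p$ has a distribution-free exact ordering guarantee in the regime $h\to0$ of [17].

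Third, we show that the graph-difference construction behaves differently. For $\alpha\ge0$ with $\alpha\neq1/2$, it has no such guarantee on any $C^1$ curve at any bandwidth (Theorem 5).

### 1.2 Related works

For linear orders, Atkins, Boman and Hendrickson [3] proved that the Fiedler vector sorts Robinson matrices. The angular method for circular orders appears in [5], with an asymptotic justification, and [11] analyzes it under noise. The closest exact result that we know is due to Recanati, Kerdreux and d'Aspremont [15, Theorem 3.2]. It covers circular Robinson matrices that are *circulant*, as arise from equally spaced points on a circle. Theorem 1 needs no rotational symmetry and is an equivalence. Recent analyses of Laplacian eigenvectors, such as [4, 8], give rates and expansions for random samples rather than exact orders. Strict circular Robinson matrices can be ordered combinatorially [2], so our lower bounds concern the spectral method itself.

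A second line of work is total positivity. Gantmacher and Krein [7] derived sign patterns of eigenvectors by applying the Perron–Frobenius theorem to compound matrices, and we borrow this device in Lemma 4. Schriever [16] used total positivity to obtain linear orders in correspondence analysis. The cyclic theory goes back to [13]; see [1] for spectral consequences. In our problem, the classical argument needs *all* oriented $3\times3$ minors to be nonnegative. On the unit circle the Gaussian affinity is a von Mises kernel, which is not variation diminishing when $h<\sqrt2$ (Munk [14], as quoted in [9]). Exact ordering nevertheless persists down to $h\approx0.823$.

Finally, the exceptional curve in Theorem 4 is built from familiar objects. Each of its halves is a crinkled arc [10], and sharp edges are known to make image manifolds nondifferentiable [6]. What we add is its characterization through spectral seriation.

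## 2 Problem setup and spectral seriation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with arc distance $d_{\mathbb T}$. A *closed curve* is a continuous injective map $X$ from $\mathbb T$ to a real Hilbert space. A *sample* consists of $n\ge4$ distinct phases $t_i$, and we observe $Z_i=X(t_i)$. The methods do not use the labels of the observations, so we number the phases as $t_1<\dots<t_n<t_1+2\pi$.

Given a bandwidth $h>0$, put $\kappa=h^{-2}$ and
$$
K(s,t)=\exp\{-\kappa\|X(s)-X(t)\|^2/2\},\qquad S_{ij}=K(t_i,t_j).
$$
The matrix $S$ is positive definite and has positive entries. Let $D=\operatorname{diag}(S\mathbf 1)$, $S_\alpha=D^{-\alpha}SD^{-\alpha}$ and $\widetilde D_\alpha=\operatorname{diag}(S_\alpha\mathbf 1)$. The three Laplacians of [17] are
$$
L_d(\alpha)=\big(\max_iD_{ii}^{1-2\alpha}\big)I-S_\alpha,\qquad
L_g(\alpha)=D^{1-2\alpha}-S_\alpha,\qquad
L_{ng}(\alpha)=I-\widetilde D_\alpha^{-1/2}S_\alpha\widetilde D_\alpha^{-1/2}.
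$$
The standard normalized Laplacian is $L_d(1/2)=L_g(1/2)=L_{ng}(0)$. Both $L_d$ and $L_{ng}$ have the form $cI-VSV$ with $V$ positive diagonal.

An *embedding* of a symmetric matrix is a map $F:[n]\to\mathbb R^2$ whose coordinates are orthonormal eigenvectors for the second and third smallest eigenvalues. Spectral seriation returns the rank $\hat\pi(i)$ of the angle of $F(i)$. Ties, and the angle of a zero vector, are resolved arbitrarily. With true ranks $\pi(i)=i$ and $d_n(x,y)=\min_{j\in\mathbb Z}|x-y+jn|$, the ordering error of [17] is
$$
\mathrm{Error}(\hat\pi,\pi)=\min_{r=\pm1,\ k\in\mathbb Z}\Big[\frac1n\sum_{i=1}^n\Big(\frac{d_n(\hat\pi(i)+k,\,r\pi(i))}{n}\Big)^2\Big]^{1/2}.
$$

## 3 Theoretical guarantees and lower bounds

### 3.1 Definitions

**Definition 1.** A map $F:[n]\to\mathbb R^2$ is *weakly ordered* if, possibly after a reflection of the plane,
$$
F(i)=r_i(\cos\theta_i,\sin\theta_i),\qquad r_i\ge0,\qquad \theta_1\le\dots\le\theta_n\le\theta_1+2\pi .
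$$
It is *strictly ordered* if all these inequalities can be taken strict. A matrix *succeeds* if all its embeddings are strictly ordered. It *fails* if none of them is weakly ordered.

Success gives ordering error zero. Failure gives a positive error however ties are resolved.

A triple of distinct points of $\mathbb T$, or of $[n]$ read modulo $n$, is *positively oriented* if its entries occur in increasing cyclic order. We write $S[i_1,\dots,i_k;j_1,\dots,j_k]=\det(S_{i_uj_v})_{u,v\le k}$.

**Definition 2.** A symmetric matrix $S$ satisfies the *five-point condition* if
$$
S[a,b,c;\,a,d,e]\ge0\quad\text{whenever $(a,b,c)$ and $(a,d,e)$ are positively oriented.}\tag{P}
$$
The pairs $\{b,c\}$ and $\{d,e\}$ may overlap. The same definition applies to a kernel on $\mathbb T$.

For positive definite $S$, let $S^{(a)}_{ij}=S_{ij}-S_{ia}S_{aj}/S_{aa}$ be the Schur complement at $a$. Then
$$
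S[a,b,c;a,d,e]=S_{aa}\,S^{(a)}[b,c;d,e].
$$
So (P) says that every $S^{(a)}$ has nonnegative $2\times2$ minors when the circle is cut open at $a$.

### 3.2 Main results

We begin with the result for general matrices.

**Theorem 1 (Five-point criterion).** *Let $S$ be a symmetric positive definite $n\times n$ matrix with positive entries, $n\ge4$.*

*(a) If $S$ satisfies (P), then $I-VSV$ succeeds for every positive diagonal $V$, and its third and fourth smallest eigenvalues are distinct.*

*(b) Otherwise, $I-VSV$ fails for some positive diagonal $V$.*

The proof is in Appendix B.1. Condition (P) allows negative $3\times3$ minors, so the Perron–Frobenius theorem does not apply to the third compound of $S$. We instead deform $V$ and show that two neighboring angles can never collide.

In $L_d$ and $L_{ng}$, the matrix $V$ is determined by the sample. The next theorem shows that (P) is still the exact condition.

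**Theorem 2 (Dichotomy).** *Fix a closed curve $X$ and $h>0$.*

*(a) If $K$ satisfies (P), then $L_d(\alpha)$ and $L_{ng}(\alpha)$ succeed on every sample, for every $\alpha\in\mathbb R$.*

*(b) Otherwise, for every $A>0$ there are a smooth positive density on $\mathbb T$ and a constant $c_0>0$, depending on $X,h,A$, with the following property. If the phases are drawn independently from this density, then almost surely, for all large $n$ and all $|\alpha|\le A$, both Laplacians fail and $\mathrm{Error}(\hat\pi,\pi)\ge c_0$.*

The proof is in Appendix B.2. We call $(X,h)$ *exact* in case (a). In case (b), even an oracle choice of $\alpha\in[-A,A]$ is inconsistent.

**Theorem 3 (Sharp bandwidth threshold).** *Let $X$ be a smooth regular convex closed curve in $\mathbb R^2$ with nonvanishing curvature. Put*
$$
\xi_a(s,t)=\langle X(s)-X(a),X(t)-X(a)\rangle,\qquad \Delta_a(s)=\det\big(X(s)-X(a),X'(s)\big).
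$$
*Then $(X,h)$ is exact if and only if, for all $a,s,t$,*
$$
\kappa\,\Delta_a(s)\Delta_a(t)+\big(e^{\kappa\xi_a(s,t)}-1-\kappa\xi_a(s,t)\big)\langle X'(s),X'(t)\rangle\ge0. \tag{1}
$$
*The exact bandwidths form an interval $[h_*(X),\infty)$ with $0<h_*(X)<\infty$. For the unit circle, $h_*=\kappa_*^{-1/2}$, where $\kappa_*$ is the largest $\kappa$ such that*
$$
(1-2r^2)\big(e^{2\kappa r(1+r)}-1-2\kappa r(1+r)\big)\le\kappa(1+r)^2\qquad\text{for all }r\in[0,1]. \tag{2}
$$

The proof is in Appendix B.3. Evaluating (2) numerically gives $\kappa_*\approx1.475$ and $h_*\approx0.823$, with equality near $r=0.57$.

**Theorem 4 (Rigidity at small bandwidth).** *For a closed curve $X$ in a real Hilbert space, the following are equivalent.*

*(i) $(X,h)$ is exact along some sequence $h\to0$.*

*(ii) $(X,h)$ is exact for every $h>0$.*

*(iii) After reparametrization by a homeomorphism of $\mathbb T$, there is $\ell>0$ such that $\|X(s)-X(t)\|^2=\ell\,d_{\mathbb T}(s,t)$ for all $s,t$.*

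*No curve in a finite-dimensional space satisfies (iii). Hence, for every closed curve in $\mathbb R^p$, case (b) of Theorem 2 holds at all sufficiently small bandwidths.*

The proof is in Appendix B.4. Property (iii) holds when $X(t)\in L^2(\mathbb R^2)$ is the indicator of a half disc rotated about its center through the angle $t$.

**Theorem 5 (Graph-difference Laplacian).** *Let $X$ be a $C^1$ closed curve, $h>0$, and $\alpha\ge0$ with $\alpha\ne1/2$. Then $L_g(\alpha)$ fails on some sample. For $\alpha<1/2$, seven points suffice.*

The proof is in Appendix B.5.

*Remark 1.* The density in Theorem 2(b) is very unbalanced and depends on $h$, and $c_0$ may be small. The theorem therefore does not conflict with consistency for a fixed density as $h\to0$.

*Remark 2.* On the circle, the Gaussian affinity decreases with arc distance, so $S$ is a circular Robinson matrix for every sample and every $h$. By Theorems 2 and 3, the circulant assumption in [15, Theorem 3.2] cannot be dropped even for these matrices, unless $h\ge h_*$.

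## 4 Conclusion

On noiseless data, exact ordering of all samples by $L_d(\alpha)$ or $L_{ng}(\alpha)$ is a five-point property of the kernel, and $\alpha$ plays no role in it. In finite dimensions the property forces a lower bound on the bandwidth. We have identified this bound for smooth convex plane curves of nonvanishing curvature. On $C^1$ curves, the graph-difference Laplacian with $\alpha\ge0$ can have the property only at $\alpha=1/2$.

Our results concern orders rather than phases, and they do not treat observation noise. We also leave open the size of the worst-case error below the threshold, and the smallest exact bandwidth among curves of unit diameter in $\mathbb R^p$.

# Appendix

Appendix A contains the matrix lemmas. Appendix B proves the five theorems.

## A Technical lemmas

Throughout this appendix, $S$ is as in Theorem 1. Weak order is a closed condition on $F$, and strict order is an open one. Both are preserved by invertible linear maps of the plane, by multiplying each $F(i)$ by a positive number, by cyclic relabeling, and by restriction to a subset of indices.

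Write $W=V^2=\operatorname{diag}(w_i)$. The eigenvectors of $VSV$ are $Vf_k$, where $SWf_k=\lambda_kf_k$ and the $f_k$ are orthonormal for the weights $w_i$. By the Perron–Frobenius theorem, $\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$ and we may take $f_1>0$. By the invariances above, we may use $F=(f_2,f_3)$ as the embedding.

We will use compound matrices. The $k$th compound of a matrix is the array of its $k\times k$ minors. For a diagonalizable matrix, wedge products of $k$ eigenvectors form an eigenbasis of the compound, and the eigenvalues multiply.

The first lemma shows that (P) controls more minors than it mentions. Place the indices in order on a circle, and view a triple as a closed inscribed triangle.

**Lemma 1.** *Assume (P). If $p$ and $q$ are positively oriented triples whose triangles intersect, then $S[p;q]\ge0$.*

*Proof.* Cyclic permutations of a triple do not change the minor. So the claim is (P) when the triples share an index, and we assume that they do not.

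Put $\Gamma_s=(S_{p_1s},S_{p_2s},S_{p_3s})^\top$ and $[x,y,z]=\det(\Gamma_x,\Gamma_y,\Gamma_z)$. Then $[p]>0$, and $[x,y,z]\ge0$ for each positively oriented triple containing an entry of $p$. We must show that $[q]\ge0$. The Plücker relation reads
$$
[o,x_1,x_3]\,[o,x_2,x_4]=[o,x_1,x_2]\,[o,x_3,x_4]+[o,x_1,x_4]\,[o,x_2,x_3]. \tag{3}
$$
If $o,x_1,\dots,x_4$ are in cyclic order and the $x_j$ belong alternately to $p$ and $q$, its right side is nonnegative. Since the triangles intersect, $q$ does not lie in a single arc cut out by $p$. Up to cyclic renumbering, two cases remain.

*Case 1: the cyclic order is $p_1,q_1,p_2,q_2,p_3,q_3$.* Apply (3) with $o=q_1$ to $(p_2,q_2,p_3,q_3)$ and to $(q_2,p_3,q_3,p_1)$. This gives
$$
[q]\,[q_1,p_2,p_3]\ge0,\qquad [q]\,[q_1,p_3,p_1]\ge0 .
$$
Both second factors are nonnegative. If both vanished, $\Gamma_{q_1}$ would be a multiple of $\Gamma_{p_3}$, and a positive one because $S$ has positive entries. Then $[p_1,q_1,p_2]<0$, contrary to (P). Hence $[q]\ge0$.

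*Case 2: the cyclic order is $p_1,q_1,q_2,p_2$, followed by $p_3$ and $q_3$ in either order.* Apply (3) with $o=q_1$ to $(q_2,p_2,q_3,p_1)$, and with $o=q_2$ to $(p_2,q_3,p_1,q_1)$. This gives
$$
[q]\,[q_1,p_2,p_1]\ge0,\qquad [q]\,[q_2,p_2,p_1]\ge0 .
$$
The second factors are again nonnegative, so we are done unless both vanish. In that event $\Gamma_{q_1}\wedge\Gamma_{q_2}=m\,\Gamma_{p_1}\wedge\Gamma_{p_2}$ for some real $m$. Since $m[p]=[q_1,q_2,p_3]\ge0$, we get $[q]=m[p_1,p_2,q_3]\ge0$. ∎

The next lemma is the main step. It rules out a collision of neighboring angles.

**Lemma 2.** *Assume (P). Let $f,f'$ be linearly independent eigenvectors of $SW$, both $W$-orthogonal to $f_1$. If $F=(f,f')$ is weakly ordered, then $\det(F(i),F(i+1))\ne0$ for every $i$ modulo $n$. In particular, $F$ is strictly ordered.*

*Proof.* Let $\Pi=\operatorname{span}(f,f')$. The matrix $SW$ maps $\Pi$ onto itself. Every nonzero vector in $\Pi$ takes both signs, since it is $W$-orthogonal to $f_1>0$.

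*Step 1: normalization.* Suppose that $\det(F(i),F(i+1))=0$ for some $i$. We can choose $i$ so that $F(i)$ and $F(i+1)$ are not both zero: if $F$ has a zero, take one adjacent to a nonzero value. Relabel cyclically so that this pair is $(n,1)$.

In Definition 1 we may then assume $\theta_n=\theta_1+2\pi$. Indeed, if $r_1=0$ or $r_n=0$, we can move the corresponding angle. Otherwise $\theta_n-\theta_1\in\{0,\pi,2\pi\}$, and the first two values would place $F$ in a closed half-plane through the origin, which is impossible.

After a rotation, $0=\theta_1\le\dots\le\theta_n=2\pi$, and $\Pi$ is spanned by $(r_s\cos\theta_s)_s$ and $g=(r_s\sin\theta_s)_s$. Note that $g(1)=g(n)=0$. Since $SW$ is invertible on $\Pi$, there are $\delta\in[0,\pi)$ and $\gamma\ne0$ such that
$$
SWu=\gamma g,\qquad u(s)=r_s\sin(\theta_s-\delta).
$$

*Step 2: a determinant identity.* Call a pair $1\le c<d\le n$ *admissible* if both of the following hold:

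- $g$ takes both signs on $\{c,\dots,d\}$;
- for some sign $\varepsilon$, we have $\varepsilon u(s)\ge0$ when $c<s<d$, and $\varepsilon u(s)\le0$ when $s<c$ or $s>d$.

Put $\rho(s)=S_{1s}/S_{ns}$. We claim that for every admissible pair,
$$
\rho\text{ is constant on }\operatorname{supp}u\cup\{c,d\}. \tag{4}
$$

Let $c\le b\le d$. If $b\notin\{1,n\}$, the triple $(n,1,b)$ is positively oriented, and its side $1b$ meets the chord $cd$. By Lemma 1, $S[n,1,b;c,s,d]$ is nonnegative for $c<s<d$ and nonpositive for $s<c$ or $s>d$. It vanishes if $s\in\{c,d\}$ or $b\in\{1,n\}$. Linearity in the middle column gives
$$
\sum_s\varepsilon\, w_su(s)\,S[n,1,b;c,s,d]=-\varepsilon\gamma\, g(b)\,S[n,1;c,d], \tag{5}
$$
and every term on the left is nonnegative. As $g(b)$ takes both signs, we must have $S[n,1;c,d]=0$. Thus $\rho(c)=\rho(d)$, and every term in (5) vanishes for every $b\in\{c,\dots,d\}$.

Let $\beta=S_{nd}/S_{nc}$ and $\psi(b)=S_{bd}-\beta S_{bc}$. Then $\psi(n)=\psi(1)=0$, and a column operation gives
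$$
S[n,1,b;c,s,d]=\psi(b)\,S[n,1;c,s].
$$
Positive definiteness gives $\psi(d)-\beta\psi(c)>0$, so $\psi(b)\neq0$ for $b=c$ or $b=d$. Hence $S[n,1;c,s]=0$ whenever $u(s)\ne0$. This proves (4).

Since $u\ne0$, the constant in (4) is the same number $\rho_0>0$ for all admissible pairs.

*Step 3: the contradiction.* We have $\rho(1)\ne\rho(n)$, because $S[n,1;n,1]>0$. We now show that both equal $\rho_0$.

Suppose first that $\delta=0$, so that $u=g$. Let $j$ be the first index with $g(j)<0$ and $k$ the last index with $g(k)>0$. Then $k<j$. The pair $(1,j)$ is admissible with $\varepsilon=1$, and $(k,n)$ is admissible with $\varepsilon=-1$. So $\rho(1)=\rho(n)=\rho_0$.

Now let $0<\delta<\pi$, and choose $c$ and $d$ as follows.

- Let $c$ be the last index with $r_c>0$ and $0<\theta_c\le\delta$. If there is none, let $c$ be the last index with $\theta_c=0$.
- Let $d$ be the first index with $r_d>0$ and $\pi+\delta\le\theta_d<2\pi$. If there is none, let $d$ be the first index with $\theta_d=2\pi$.

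The sign condition on $u$ holds with $\varepsilon=1$. Either $g(c)>0$, or all positive entries of $g$ lie between $c$ and $d$. Likewise, either $g(d)<0$, or all negative entries of $g$ lie between $c$ and $d$. So $(c,d)$ is admissible.

If $r_s>0$ and $u(s)=0$, then $\theta_s$ equals $\delta$ or $\pi+\delta$. Replacing $c$ or $d$, respectively, by $s$ gives another admissible pair. By (4), therefore, $\rho(s)=\rho_0$ whenever $r_s>0$.

It follows that $(SWv)(1)=\rho_0(SWv)(n)$ for all $v\in\Pi$, and hence $F(1)=\rho_0F(n)$. These two vectors are not both zero, so $r_1,r_n>0$. Thus $\rho(1)=\rho(n)=\rho_0$ in this case too. ∎

Lemma 2 also yields the eigengap.

**Lemma 3.** *Assume (P). If some embedding $(f_2,f_3)$ is weakly ordered, then $\lambda_3>\lambda_4$.*

*Proof.* Suppose that $\lambda_3=\lambda_4$, and let $F_\phi=(f_2,\ f_3\cos\phi+f_4\sin\phi)$. The set of $\phi\in[0,\pi]$ for which $F_\phi$ is weakly ordered is closed and contains $0$. By Lemma 2 it is also open, so it is all of $[0,\pi]$. By Lemma 2 again, $\det(F_\phi(1),F_\phi(2))$ never vanishes. But this determinant has opposite signs at $\phi=0$ and $\phi=\pi$. ∎

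To start the deformation, we need one good choice of weights.

**Lemma 4.** *Assume (P). For some positive diagonal $W$, there is a strictly ordered embedding.*

*Proof.* The graph of a symmetric matrix joins two indices when the corresponding entry is nonzero. The graph of an invertible symmetric matrix is connected if and only if that of its inverse is. So the graph of $S^{-1}$ is connected. Choose a vertex whose removal leaves it connected, such as a leaf of a spanning tree, and relabel cyclically so that this vertex is $n$.

The Schur complement $B=S^{(n)}$, indexed by $[n-1]$, is the inverse of the corresponding principal submatrix of $S^{-1}$. Hence $B$ is positive definite and has a connected graph. By (P), its $2\times2$ minors are nonnegative.

Choose $W'=\operatorname{diag}(w_1,\dots,w_{n-1})$ so that the largest eigenvalues of $BW'$ satisfy $\nu_1\ge\nu_2>\nu_3$. Weights $1,1,\eta,\dots,\eta$ with small $\eta>0$ will do. Let $U:[n-1]\to\mathbb R^2$ be formed from the top two eigenvectors, and put $\omega_{jk}=\det(U(j),U(k))$.

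The second compound of $BW'$ is nonnegative, and its top eigenvalue $\nu_1\nu_2$ is simple. After a choice of sign, the Perron–Frobenius theorem gives $\omega_{jk}\ge0$ for $j<k$. Moreover,
$$
\nu_1\nu_2\,\omega_{jk}=\sum_{s<s'}B[j,k;s,s']\,w_sw_{s'}\,\omega_{ss'} .
$$
So $B[j,k;s,s']=0$ whenever $\omega_{jk}=0$ and $\omega_{ss'}\ne0$. We use this twice.

First suppose that $U(j)=0$ and $U(s)\neq0$. Pick $s'$ with $\omega_{ss'}\ne0$. Then $B[j,s;s,s']=B[j,s';s,s']=0$. Since $B[s,s';s,s']>0$, this forces $B_{js}=0$. Thus no edge leaves the zero set of $U$, and by connectivity this set is empty.

Next suppose that $j\ne k$, that $U(j)$ and $U(k)$ are parallel, and that $U(s)$ is not parallel to them. Then $B[j,k;j,s]=B[j,k;k,s]=0$, which forces $B_{js}=B_{ks}=0$. Thus no edge leaves the class of indices whose vectors are parallel to $U(j)$. This contradicts connectivity.

We conclude that $\omega_{jk}>0$ for all $j<k$.

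Now take $W=\operatorname{diag}(W',w_n)$ and let $w_n\to\infty$. Then
$$
(VSV)^{-1}\longrightarrow \operatorname{diag}\big((W'^{1/2}BW'^{1/2})^{-1},\,0\big).
$$
The eigenvalues $1/\nu_1$ and $1/\nu_2$ of the limit are separated from $0$ and from $1/\nu_3$. So, after orthogonal changes of coordinates in the plane, $F(j)\to U(j)$ for $j<n$. For large $w_n$, the vectors $F(1),\dots,F(n-1)$ therefore have angles $\theta_1<\dots<\theta_{n-1}<\theta_1+\pi$.

Orthogonality to $f_1$ makes $-F(n)$ a positive combination of these vectors. Hence $F(n)\neq0$, and its angle lies in $(\theta_1+\pi,\theta_{n-1}+\pi)\subset(\theta_{n-1},\theta_1+2\pi)$. ∎

The last lemma turns a negative minor into a wrong order.

**Lemma 5.** *Suppose that $S[a,b,c;a,d,e]<0$ for two positively oriented triples. Using the symmetry of $S$, name them so that $b=d$ or $b$ comes before $d$ when starting from $a$. Take any sequence of positive weights with*
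$$
w_b/w_a\to0,\qquad w_c/w_b\to0,\qquad w_s/w_c\to0\quad(s\notin\{a,b,c\}).
$$
*Then eventually $\lambda_3>\lambda_4$ and no embedding is weakly ordered.*

*Proof.* Write $p=(a,b,c)$, and let $S_k$ be the $k$th column of $S$. The matrix $SW/w_a$ converges to a rank-one matrix with eigenvector $S_a$ and eigenvalue $S_{aa}$. So a multiple of $f_1$, which we again call $f_1$, converges to $S_a>0$.

Similarly, the third compound of $SW$, divided by $w_aw_bw_c$, converges to a rank-one matrix with eigenvector $S_a\wedge S_b\wedge S_c$ and eigenvalue $S[p;p]>0$. Hence $\lambda_4/\lambda_3\to0$, and $\operatorname{span}(f_1,f_2,f_3)$ converges to $\operatorname{span}(S_a,S_b,S_c)$. Eventually every $f$ in the former space satisfies an interpolation formula
$$
f(s)=\sum_{k\in p}\gamma_k(s)f(k),\qquad (\gamma_k(s))_{k\in p}\longrightarrow\gamma^\infty(s):=S_{pp}^{-1}S_{ps},
$$
where $S_{pp}$ and $S_{ps}$ denote submatrices.

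Orthogonality to $f_1$ now gives $\sum_{k\in p}m_kF(k)=0$, with
$$
m_k=\sum_sw_sf_1(s)\gamma_k(s)=w_kf_1(k)(1+o(1)).
$$
The vectors $F(a),F(b),F(c)$ span the plane. After a linear change of coordinates we thus have
$$
F(b)=(1,0),\qquad F(c)=(0,1),\qquad F(a)=-(m_b,m_c)/m_a .
$$
Here $F(a)\to0$, and its angle tends to $\pi$. Consequently $F(s)\to(\gamma_b^\infty(s),\gamma_c^\infty(s))$, and
$$
\det(F(d),F(e))\longrightarrow\det\big(\gamma^\infty(a),\gamma^\infty(d),\gamma^\infty(e)\big)=\frac{S[a,b,c;a,d,e]}{S[p;p]}<0. \tag{6}
$$

Suppose that $F$ were weakly ordered along a subsequence. The positions of $F(b),F(c),F(a)$ force the counterclockwise orientation. So we can choose angles with $0=\theta_b\le\theta_d\le\theta_e\le\theta_a=\pi+o(1)$. Since $F(d)$ and $F(e)$ are bounded, $\det(F(d),F(e))\ge-o(1)$. This contradicts (6). ∎

## B Proofs of the main results

### B.1 Proof of Theorem 1

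Assume (P). Let $\Omega$ be the set of $w\in(0,\infty)^n$ for which some embedding is weakly ordered. It is nonempty by Lemma 4. It is closed in $(0,\infty)^n$, because orthonormal pairs form a compact set and weak order is a closed condition.

At $w\in\Omega$, Lemma 3 gives $\lambda_3>\lambda_4$. All embeddings then differ by orthogonal maps, and they are strictly ordered by Lemma 2. Since also $\lambda_1>\lambda_2$, the eigenspace of $\lambda_2,\lambda_3$ varies continuously near $w$. So $\Omega$ is open.

By connectedness, $\Omega=(0,\infty)^n$, which proves (a). Part (b) follows from Lemma 5. ∎

### B.2 Proof of Theorem 2

Part (a) follows from Theorem 1(a).

For (b), we first extend the embedding to probability measures $\mu$ on $\mathbb T$. Let $d_\mu=\int K(\cdot,t)\,\mu(dt)$, and define the weight function
$$
w=d_\mu^{-2\alpha}\quad\text{for }L_d,\qquad
w=\frac{d_\mu^{-\alpha}}{\int K(\cdot,t)\,d_\mu(t)^{-\alpha}\mu(dt)}\quad\text{for }L_{ng}.
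$$
When $\mu$ is the empirical measure of a sample, $w(t_i)$ is proportional to $V_{ii}^2$. Since $0<\min K\le K\le1$, the function $w$ is bounded above and away from zero, uniformly in $\mu$ and $|\alpha|\le A$.

Let $\Phi$ be a continuous Hilbert-space feature map with $\langle\Phi(s),\Phi(t)\rangle=K(s,t)$, and put
$$
T_{\mu,\alpha}=\int\Phi(t)\otimes\Phi(t)\,w(t)\,\mu(dt).
$$
If $\mu_k\to\mu$ weakly and $\alpha_k\to\alpha$, the weight functions converge uniformly. The integrand is norm-continuous on the compact set $\mathbb T$, so $T_{\mu_k,\alpha_k}\to T_{\mu,\alpha}$ in operator norm.

Let $\chi_2,\chi_3$ be orthonormal eigenvectors for the second and third largest eigenvalues, and define
$$
F_{\mu,\alpha}(t)=\big(\langle\chi_2,\Phi(t)\rangle,\ \langle\chi_3,\Phi(t)\rangle\big).
$$
If $\mu$ has finite support $\{t_i\}$, the nonzero eigenvalues of $T_{\mu,\alpha}$ are those of $SW$ with $w_i=w(t_i)\mu\{t_i\}$. On the support, $F_{\mu,\alpha}$ agrees with $(f_2,f_3)$ up to a scaling of the two coordinates.

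Choose phases $a,b,c,d,e$ violating (P), named as in Lemma 5, and let $J$ be the set of these four or five points. Put
$$
\mu_N\propto N^3\delta_a+N^2\delta_b+N\delta_c+\delta_d+\delta_e .
$$
By the bounds on $w$, Lemma 5 applies to $\mu_N$ along any sequence $\alpha_N\in[-A,A]$. So we can fix $N$ such that, for both Laplacians and all $|\alpha|\le A$, we have $\lambda_1>\lambda_2$ and $\lambda_3>\lambda_4$, and $F_{\mu_N,\alpha}$ is not weakly ordered on $J$.

The spectral projection is continuous, weak order is closed, and $[-A,A]$ is compact. Hence there are a weakly open neighborhood $\mathcal U$ of $\mu_N$ and disjoint closed arcs $I_j$ around the points $j\in J$ with the following property. For all $\mu\in\mathcal U$, $|\alpha|\le A$ and $s_j\in I_j$, the two eigengaps persist and
$$
(F_{\mu,\alpha}(s_j))_{j\in J}\ \text{ is not weakly ordered.} \tag{7}
$$

Pick $\mu\in\mathcal U$ with a smooth positive density. Let $4\eta$ be the smallest $\mu$-mass among the arcs $I_j$ and the gaps between them. Almost surely, for large $n$, the empirical measure lies in $\mathcal U$ and each arc and gap contains more than $3\eta n$ phases. Both Laplacians then fail, by (7).

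Suppose that $\mathrm{Error}(\hat\pi,\pi)<\eta^{3/2}$. By Markov's inequality, after the optimal shift and reflection, fewer than $\eta n$ ranks are displaced by $\eta n$ or more. So each $I_j$ contains a phase whose rank is displaced by less than $\eta n$. The true ranks of these phases are more than $3\eta n$ apart, so their estimated ranks are in the correct circular order. This contradicts (7). We may therefore take $c_0=\eta^{3/2}$. ∎

### B.3 Proof of Theorem 3

For any closed curve, with $\xi_a$ defined as in Theorem 3,
$$
K(s,t)-K(s,a)K(a,t)=K(s,a)K(a,t)\,G_a(s,t),\qquad G_a=e^{\kappa\xi_a}-1 .
$$
Thus (P) is equivalent to
$$
G_a(s,t)\,G_a(s',t')\ge G_a(s,t')\,G_a(s',t) \tag{8}
$$
for all $a$ and all $s<s'$, $t<t'$ in $(a,a+2\pi)$.

*Step 1: the infinitesimal condition.* Orient $X$ counterclockwise. Fix $a$, shift the parameter so that $a=0$, and drop the subscript. Put
$$
\sigma(s)=2\sin(s/2),\qquad Y(s)=\frac{X(s)-X(0)}{\sigma(s)},\qquad m(s)=\det(Y(s),Y'(s))=\frac{\Delta(s)}{\sigma(s)^2}.
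$$
The function $Y$ extends smoothly to $\mathbb R$ and is antiperiodic, meaning that $Y(s+2\pi)=-Y(s)$. Strict convexity gives $m>0$ on $(0,2\pi)$, and $m(0)=\frac12\det(X'(0),X''(0))>0$. It also shows that $Y$ turns through exactly $\pi$ on $[0,2\pi]$.

Let $E_1(x)=(e^x-1)/x$ and $E_2(x)=(e^x-1-x)/x^2$, both smooth and positive on $\mathbb R$. Define
$$
H(s,t)=\frac{G(s,t)}{\kappa\,\sigma(s)\sigma(t)}=\langle Y(s),Y(t)\rangle\,E_1(\kappa\xi(s,t)).
$$
In each variable, $H$ is smooth and antiperiodic, with exactly one zero in $[0,2\pi)$.

With subscripts denoting derivatives, the Binet–Cauchy identity gives $\xi\xi_{st}-\xi_s\xi_t=\Delta(s)\Delta(t)$. Therefore
$$
GG_{st}-G_sG_t=\kappa e^{\kappa\xi}\big[(e^{\kappa\xi}-1)\xi_{st}-\kappa\xi_s\xi_t\big]
=\kappa e^{\kappa\xi}\big[\kappa\Delta(s)\Delta(t)+(e^{\kappa\xi}-1-\kappa\xi)\xi_{st}\big].
$$
The last bracket is the left side of (1). Letting $s'\to s$ and $t'\to t$ in (8) shows that (P) implies (1).

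Dividing by $(\kappa\sigma(s)\sigma(t))^2$ gives $HH_{st}-H_sH_t=e^{\kappa\xi}Q_\kappa$, where
$$
Q_\kappa=m(s)m(t)+\kappa E_2(\kappa\xi)\,\langle Y(s),Y(t)\rangle^2\,\langle X'(s),X'(t)\rangle .
$$
By continuity, (1) is equivalent to $Q_\kappa\ge0$ for all $a,s,t$. The quantity
$$
\kappa E_2(\kappa\xi)=\int_0^\kappa(1-v/\kappa)\,e^{v\xi}\,dv \tag{9}
$$
is strictly increasing in $\kappa$ and in $\xi$. So $Q_\kappa\ge0$ everywhere implies $Q_{\kappa'}>0$ everywhere for all $\kappa'<\kappa$. By compactness, $Q_\kappa>0$ everywhere when $\kappa$ is small.

*Step 2: from the infinitesimal condition to (8).* Since $G$ changes sign, we use a winding argument. Let $\phi,\psi$ be smooth antiperiodic functions with $\phi\psi'-\psi\phi'>0$, and suppose that $\phi$ has exactly one zero in $[0,2\pi)$. The vector $(\phi,\psi)$ turns strictly counterclockwise. Over an interval of length $2\pi$ it turns through an odd multiple of $\pi$, and the zero count shows that this angle is $\pi$. Hence
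$$
\phi(s)\psi(s')-\psi(s)\phi(s')>0\qquad(s<s'<s+2\pi).
$$

Suppose that $Q_\kappa>0$ everywhere. Applying the observation to $(H(\cdot,t),H_t(\cdot,t))$ gives
$$
H(s,t)H_t(s',t)-H_t(s,t)H(s',t)>0\qquad(s<s'<s+2\pi).
$$
We can then apply it to $(H(s,\cdot),H(s',\cdot))$, which gives (8). If only $Q_\kappa\ge0$, then (8) holds for all $\kappa'<\kappa$, and so for $\kappa$ by continuity.

Thus (P) is equivalent to (1). The values of $\kappa$ satisfying (1) form a nonempty interval that starts at $0$ and is closed in $(0,\infty)$. It is bounded by Theorem 4, whose proof uses only (8). This gives $0<h_*(X)<\infty$.

*Step 3: the unit circle.* Here $Y(s)=(-\sin\frac s2,\cos\frac s2)$ and $m=\frac12$. For $s,t\in[0,2\pi]$, put $r=\cos\frac{s-t}2$. Then
$$
Q_\kappa=\tfrac14-r^2(1-2r^2)\,\kappa E_2(\kappa\xi),\qquad \xi=r\,\sigma(s)\sigma(t),\qquad 0\le\sigma(s)\sigma(t)=2\big(r-\cos\tfrac{s+t}2\big).
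$$
For a given $|r|$, the largest value of $\xi$ is $2|r|(1+|r|)$, attained with $r\ge0$ and $s+t=2\pi$. By (9), it suffices to test $Q_\kappa\ge0$ at these points. Substitution gives (2). ∎

### B.4 Proof of Theorem 4

Clearly (ii) implies (i).

*(i) implies (iii).* Call a pair $(s,t)$ *antipodal* if $\xi_a(s,t)\le0$ for all $a$. Equivalently, the curve lies in the closed ball having the segment from $X(s)$ to $X(t)$ as a diameter. Antipodal pairs form a closed set that avoids the diagonal. Given two such pairs, each ball contains a diameter of the other, so the balls coincide. In particular, each $s$ has at most one antipode.

Suppose that $(s_0,t_0)$ is not antipodal. Choose $a$ with $\xi_a(s_0,t_0)>0$, so that $a\notin\{s_0,t_0\}$. For $s<s'$ near $s_0$ and $t<t'$ near $t_0$, all four factors in (8) are positive. Take logarithms, divide by $\kappa$, and let $\kappa\to\infty$ along the sequence in (i). The result is
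$$
\langle X(s')-X(s),\,X(t')-X(t)\rangle\ge0. \tag{10}
$$
The left side is additive under subdivision of the rectangle $[s,s']\times[t,t']$. So (10) holds for every closed rectangle that contains no antipodal pair.

If some $s$ had no antipode, the same would hold for all points of a short interval $[s,s']$. Taking $[t,t']=[s',s+2\pi]$ in (10) would give $X(s)=X(s')$, which is false. So every $s$ has an antipode $s^*$.

Move the center of the ball to the origin and call its radius $R$. Then $\|X(s)\|=R$ and $X(s^*)=-X(s)$. The map $s\mapsto s^*$ is a continuous involution of $\mathbb T$ without fixed points. Hence it preserves orientation and exchanges the arcs $(0,0^*)$ and $(0^*,2\pi)$.

Let $0<s<s'<t<t'<0^*$. Neither $[s,s']\times[t,t']$ nor $[s,s']\times[t^*,t'^*]$ contains an antipodal pair. Applying (10) to both shows that $X(s')-X(s)$ is orthogonal to $X(t')-X(t)$. By continuity, this extends to $0\le s\le s'\le t\le t'\le0^*$.

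With $v(t)=\|X(t)-X(0)\|^2$, we obtain $\|X(t)-X(s)\|^2=v(t)-v(s)$ for $0\le s\le t\le0^*$. So $v$ increases strictly and continuously from $0$ to $4R^2$. Reparametrize so that $t^*=t+\pi$ and $v(t)=\ell t$ on $[0,\pi]$, where $\ell=4R^2/\pi$. For $s,t\in[0,\pi]$, the parallelogram law gives
$$
\|X(s)-X(t)\|^2=\ell|s-t|,\qquad \|X(s)-X(t+\pi)\|^2=\ell(\pi-|s-t|).
$$
Together with $X(t+\pi)=-X(t)$, this is (iii).

*(iii) implies (ii).* Condition (P) is unchanged by homeomorphisms of $\mathbb T$, and the distances in (iii) are rotation invariant. So it suffices to check (8) at $a=0$. For $s,t\in(0,2\pi)$,
$$
\frac{\xi_0(s,t)}{\ell}=\begin{cases}\min(s,t),& s,t\le\pi,\\ 2\pi-\max(s,t),& s,t\ge\pi,\\ (\pi-|s-t|)_+,&\text{otherwise.}\end{cases}
$$
Hence $G_0\ge0$, and $G_0>0$ exactly when $|s-t|<\pi$.

If the right side of (8) is zero, there is nothing to prove. Otherwise the whole rectangle $[s,s']\times[t,t']$ lies in the band where $G_0>0$, and (8) says that the mixed difference of $\log G_0$ over the rectangle is nonnegative. Mixed differences are additive, so we may cut the rectangle along $s=\pi$ and $t=\pi$.

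The function $x\mapsto\log(e^{\kappa\ell x}-1)$ is increasing and concave on $(0,\infty)$. So on each piece, $\log G_0$ is an increasing function of $\min(s,t)$, a decreasing function of $\max(s,t)$, or a concave function of $s-t$. Each of these has nonnegative mixed differences. This proves (ii).

Finally, under (iii), the increments of $X$ over disjoint subintervals of $[0,\pi]$ are nonzero and mutually orthogonal. The curve therefore spans an infinite-dimensional space. ∎

### B.5 Proof of Theorem 5

Fix $a\in\mathbb T$. The function $K(\cdot,a)$ is $C^1$ and nonconstant, so there is $z\neq a$ with $k':=\partial_zK(z,a)\ne0$. Put $k=K(z,a)\in(0,1)$. Consider a sample made of two groups,
$$
z+\epsilon i\quad(1\le i\le m),\qquad a+\epsilon^2j\quad(1\le j\le N),
$$
and let $L(\epsilon)$ be its graph-difference Laplacian.

At $\epsilon=0$, the degrees in the two groups are $D_z=m+Nk$ and $D_a=N+mk$. The eigenvalues of $L(0)$ are:

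- $0$ and $\beta=k(ND_z^{-2\alpha}+mD_a^{-2\alpha})$, on the vectors that are constant on each group;
- $\beta_z=D_z^{1-2\alpha}$, on the space $E$ of zero-sum vectors supported on the first group;
- $\beta_a=D_a^{1-2\alpha}$, on the zero-sum vectors supported on the second group, if $N>1$.

The null vector $D^\alpha\mathbf 1$ is positive, so the eigenvector for $\beta$ has opposite signs on the two groups. Also,
$$
\beta_z-\beta=m\,(D_z^{-2\alpha}-kD_a^{-2\alpha}). \tag{11}
$$

Let $P$ be the orthogonal projection onto $E$. Within the first group, $S_{ii'}=1+O(\epsilon^2)$ and $D_{ii}=D_z+\epsilon Nk'i+o(\epsilon)$. The corresponding block of $S_\alpha$ is $vv^\top+O(\epsilon^2)$, where $v_i=D_{ii}^{-\alpha}$ and $Pv=O(\epsilon)$. Therefore
$$
PL'(0)P=\zeta\,P\operatorname{diag}(1,\dots,m)P,\qquad \zeta=(1-2\alpha)D_z^{-2\alpha}Nk'\ne0 .
$$
On $E$, the eigenvalues of $P\operatorname{diag}(1,\dots,m)P$ are the roots $x_j\in(j,j+1)$ of $\sum_i(i-x)^{-1}=0$, for $1\le j<m$. The eigenvectors are $y_j(i)=(i-x_j)^{-1}$.

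Let $\epsilon\to0$ with $\epsilon\zeta>0$. The sign of $\epsilon$ is harmless, since Definition 1 allows both orientations. In both cases below, $E$ is a full eigenspace of $L(0)$. First-order perturbation theory [12, Chapter II] then shows that $L(\epsilon)$ has simple eigenvalues $\beta_z+\epsilon\zeta x_j+o(\epsilon)$, whose eigenvectors converge in direction to $y_j$.

*Case $0\le\alpha<1/2$.* Take $m=3$ and $N=4$. Then $D_a>D_z$, and (11) gives $0<\beta<\beta_z<\beta_a$. Up to a scaling of coordinates, the limiting embedding sends the first group to the points $(1,y_1(i))$ and the second group to a point on the negative horizontal axis. Since $y_1(1)<0<y_1(3)<y_1(2)$, the angular order is $(1,3,2,a)$. The true order is $(1,2,3,a)$, up to reversal.

*Case $\alpha>1/2$.* Take $N=1$. As $m\to\infty$, we have $(D_a/D_z)^{2\alpha}\to k^{2\alpha}<k$. By (11), we can fix $m\ge4$ with $0<\beta_z<\beta$. On the first group, the limiting embedding is then $F(i)=(y_1(i),y_2(i))$, up to a scaling of coordinates.

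The vector $F(1)$ lies in the third quadrant and $F(2)$ in the fourth. The vectors $F(3)$ and $F(4)$ lie in the first quadrant, with slope $(i-x_1)/(i-x_2)$ decreasing in $i$. So the angular order of these four points is $(1,2,4,3)$.

In both cases the limiting embedding is not weakly ordered. Since weak order is closed, $L(\epsilon)$ fails for all sufficiently small $\epsilon$ with $\epsilon\zeta>0$. ∎
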